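# Complexity of Multi-Terminal Codes for Samplable Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-hop multi-terminal channels whose block of length $n$ is sampled by a Boolean circuit are considered, and a dichotomy is proved for all message structures. Locating the one-shot capacity region to within $n^\delta$ bits ($0<\delta<1$) is PSPACE-complete when all decoders want the same messages, and NEXP-complete otherwise. In the first case, codes with this accuracy can be constructed in deterministic polynomial time if and only if P = PSPACE. When, in addition, no message is shared by two encoders, codes with a fixed gap in rate can be so constructed if and only if P = NP. In the second case, no deterministic polynomial-time construction attains a gap of $(\log n)^{-\beta}$ in rate, for a constant $\beta$. Two consequences are derived. Approximating the Shannon capacity of a memoryless channel given by a circuit to within one bit is PSPACE-complete. The optimal success probability of a broadcast channel given by its matrix is NP-hard to approximate within any constant factor.

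## I. Introduction

In this paper, we ask when the capacity region of a general single-hop network can be reached by tractable codes. Muramatsu and Miyake [1] showed that this region, first characterized in [4], is achieved by hash functions and constrained-random-number generators, which sample a source conditioned on given constraints (see also [2][3]). Their codes need auxiliary sources, which are optimized over all distributions and need not have short descriptions. It is therefore unclear whether a tractable generator would yield tractable codes, even for a channel that is easy to simulate.

We study this question for channels given by Boolean circuits, and we call the number of bits given up in each message the *loss*.

First, we assume that all decoders want the same messages. When no message is shared by two encoders, we obtain loss $\gamma n$ by nesting approximate counting and constrained sampling to depth $O(1/\gamma)$. For arbitrarily shared messages, we obtain loss $O(\log n)$ in polynomial space. In both cases, an error probability of at least $1/n$ grows by at most a constant factor.

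Next, we construct hard channels. Loss $n^\delta$ is PSPACE-hard already for a point-to-point channel, and it is NEXP-hard as soon as two decoders want different messages. This classifies every message structure at loss $n^\delta$. At loss $\gamma n$, we do not settle the cases of shared messages or different demands.

For channels given by their matrices, the complexity of coding is studied in [8][9] (point-to-point), [10] (multiple access) and [11] (broadcast). Section VI answers a question left open in [11]. For distributions given by circuits, comparing entropies is complete for statistical zero knowledge [12]. This covers the mutual information for a given samplable input, but not its maximization. Estimating the quantum capacity is QMA-hard [13]. The codes in [14] treat computationally bounded channels that cause a bounded fraction of errors, and do not aim at the capacity of the individual channel. The PSPACE-completeness result closest to ours concerns non-signaling games [15][16].

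Our proofs use several known ideas. The one-shot coding bounds are standard [5][6][7]. The reweighting rule is modeled on [17], and describing a strategy by a few samples is familiar from free games [18]. Lemma 6 is a finite form of the representation of exchangeable arrays [19], which is related to inflation [20], and its proof uses the conditioning argument of [21]. The hard channels are built from arithmetization [22] and two-prover games [23][24].

Logarithms are to base 2, and $\chi(\cdot)$ is the indicator function. We write $[x]^+\equiv\max\{x,0\}$, componentwise for vectors. The symbol $\subset$ allows equality. A *level-$h$ circuit* is a Boolean circuit with oracle gates for a complete problem in the class $\Sigma_h^p$ of the polynomial hierarchy PH. Ordinary circuits have level 0. Appendix A states the results that we need from complexity theory.

## II. Construction of Channel Code

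### A. Complexity of Capacity Region

As in [1], let $\mathcal S$, $\mathcal I$ and $\mathcal J$ be nonempty finite index sets of messages, encoders and decoders. Encoder $i$ knows the messages in $\mathcal S_i$, and decoder $j$ reproduces those in $\mathcal D_j\ne\emptyset$, where $\bigcup_i\mathcal S_i=\bigcup_j\mathcal D_j=\mathcal S$. This *message structure* is fixed, and constants may depend on it.

The demand is *common* if $\mathcal D_j=\mathcal S$ for all $j$. The access is *disjoint* if the sets $\mathcal S_i$ are pairwise disjoint. The letter $\mathcal T$ always denotes a nonempty subset of $\mathcal S$. There are at most $b-1$ pairs $(j,\mathcal T)$, where $b\equiv|\mathcal J|2^{|\mathcal S|}$.

A *samplable channel* is a circuit $W$, of size $|W|\ge n\ge2$, that maps inputs $x_i\in\{0,1\}^n$ and uniform random bits to outputs $y_j\in\{0,1\}^n$. Let $W_j(y|x)$ be the distribution of the $j$-th output. The channel is used once, and it may have arbitrary memory within the block.

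Let $k=\{k_s\}_{s\in\mathcal S}$ be integers in $[0,n]$, and let $k_{\mathcal T}\equiv\sum_{s\in\mathcal T}k_s$. A *$(k,\varepsilon)$-code* consists of deterministic encoders and decoders for independent uniform messages of $k_s$ bits, such that some decoder errs with probability at most $\varepsilon$. We take $\varepsilon\in\{1,1/2,\dots,1/n\}$ when it is an input.

A *loss* is a polynomial-time computable nonnegative integer $\Delta=\Delta(n)$.

**Definition 1.** $\mathrm{CAP}(\Delta)$ is the following promise problem. A pair $(W,k)$ is a yes-instance if a $(k,1/n)$-code exists. It is a no-instance if no $([k-\Delta]^+,1/2)$-code exists.

**Definition 2.** An *efficient construction with loss $\Delta$* is a deterministic polynomial-time algorithm with the following property, for some constant $c$ and all sufficiently large $n$. Given $(W,k,\varepsilon)$ for which a $(k,\varepsilon)$-code exists, it outputs ordinary circuits for a $([k-\Delta]^+,c\varepsilon)$-code.

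In the following, $\gamma,\delta\in(0,1)$ are arbitrary fixed rationals.

**Theorem 1.** *$\mathrm{CAP}(\lceil n^\delta\rceil)$ is PSPACE-complete if the demand is common, and NEXP-complete otherwise.*

**Theorem 2.**

*(a) For common demand and disjoint access, an efficient construction with loss $\lceil\gamma n\rceil$ exists if and only if P = NP.*

*(b) For common demand, an efficient construction with loss $\lceil n^\delta\rceil$ exists if and only if P = PSPACE.*

*(c) There is a constant $\beta$ such that, if the demand is not common, no efficient construction has loss $\Delta(n)\le n/(\log n)^\beta$.*

Part (c) needs no complexity assumption. The next theorem concerns the existence of simple codes, however long it takes to find them. We say that a message structure has *small codes of level $h$* if, for large $n$, every yes-instance has a $([k-\lceil n^\delta\rceil]^+,1/4)$-code made of level-$h$ circuits of size $|W|^{O(1)}$.

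**Theorem 3.** *If a message structure has small codes of some fixed level, then PSPACE = PH. If the demand is not common, small codes of level 0 exist if and only if $\mathrm{NEXP}\subset\mathrm{P/poly}$.*

Theorems 1–3 are proved in Appendix G from the constructions below.

### B. Code Construction

For each $\mathcal B\subset\mathcal S$, let $U_{\mathcal B}$ be an independent uniform binary string, called a *seed*. Let $\phi_i$ be a function of the seeds $\{u_{\mathcal B}\}_{\mathcal B\subset\mathcal S_i}$ with values in $\{0,1\}^n$. Let $\{Y_j\}$ be the channel outputs for the input $\phi(U)\equiv\{\phi_i(U)\}_i$, and define
$$\widetilde Q_{j,\mathcal T}(y|u)\equiv \mathrm P\big(Y_j=y\mid U_{\mathcal B}=u_{\mathcal B}\text{ for all }\mathcal B\subset\mathcal T^c\big).$$
For each $j$, let $\mathcal G_j$ be a set of pairs $(u,y)$, each of which satisfies
$$\widetilde Q_{j,\mathcal T}(y|u)\le\varepsilon2^{\Delta-k_{\mathcal T}}W_j(y|\phi(u))\quad\text{for all }\mathcal T.\tag{1}$$

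We hash a message tuple $m$ of lengths $[k-\Delta]^+$ to the seeds $g(m)\equiv\{g_{\mathcal B}(m_{\mathcal B})\}_{\mathcal B}$, where each $g_{\mathcal B}$ is affine over $\mathbb F_2$. Encoder $i$ sends $\phi_i(g(m))$, which depends only on $m_{\mathcal S_i}$. Decoder $j$ outputs the first $m$ with $(g(m),y_j)\in\mathcal G_j$, or a fixed value if there is none. The following lemma is proved in Appendix B.

**Lemma 1.** *For some choice of $g$, the error probability is at most $\mathrm P\big((U,Y_j)\notin\mathcal G_j\text{ for some }j\big)+b\varepsilon$.*

The main task is to find $\phi_i$ and $\mathcal G_j$ of low complexity. This gives the next two theorems, which are proved in Appendices C and D.

**Theorem 4.** *Assume common demand and disjoint access, and let $n$ be sufficiently large. If a $(k,\varepsilon)$-code exists, then there is a $([k-\lceil\gamma n\rceil]^+,O(\varepsilon))$-code made of circuits of level $O(1/\gamma)$. Their size is polynomial in $|W|$, with a degree that depends on $\gamma$.*

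**Theorem 5.** *Assume common demand and $\Delta\ge3\log n$. If a $(k,\varepsilon)$-code exists, then there is a $([k-\Delta]^+,20b\varepsilon)$-code made of circuits of size $|W|^{O(1)}$ with oracle gates for a PSPACE-complete problem.*

## III. Construction of Hard Channels

### A. Point-to-Point Channel

Consider a quantified Boolean formula with $\nu$ variables. Arithmetization [22] gives polynomially bounded numbers $L,D\ge1$ and, over any finite field $\mathbb F_q$, polynomials $f_0,\dots,f_L$ in $\nu$ variables with the following properties.

- Each $f_l$ has degree at most $D$ in each variable.
- $f_L$ is computable in polynomial time.
- $f_0$ is the constant 1 if the formula is true, and the constant 0 otherwise.
- For $l\ge1$, there are an explicit coordinate $i_l$ and a polynomial-time function $o_l$ with $f_{l-1}(z)=o_l(z_{i_l},f_l(z^0),f_l(z^1))$. Here $z^\tau$ is $z$ with coordinate $i_l$ replaced by $\tau$.

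Let $q$ be the least power of two with $q\ge2(D+1)(L+1)$. We put $i_0\equiv1$ and read $l$ modulo $L+1$.

We define a channel $V$. An input is a triple $(l,z,p)$, where $z\in\mathbb F_q^\nu$ and $p$ is a univariate polynomial of degree at most $D$. Every input string is read as such a triple. The channel draws independent uniform $\tau,e\in\mathbb F_q$ and forms
$$(a,a')\equiv\begin{cases}\big(p(\tau),\,o_l(\tau,p(0),p(1))\big)&\text{if }l\ne0\\ \big(1,\,f_L(z^\tau)\big)&\text{if }l=0.\end{cases}$$
These are claimed values of $f_l(z^\tau)$ and $f_{l-1}(z^\tau)$. The output is
$$y\equiv\begin{cases}(l,\;z^\tau,\;a)&\text{if }e=0\\(l-1,\;z^\tau,\;a'+e)&\text{if }e\ne0.\end{cases}$$

An input thus covers its claimed value in layer $l$, and all values except its claimed one in layer $l-1$. When the claims agree around the cycle, these pieces tile the output alphabet. Let
$$C_0\equiv\log\big((L+1)q^{\nu-1}\big),\qquad\kappa\equiv\frac1{8(L+1)^2(q+1)^2}.$$
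The following lemma is proved in Appendix E.

**Lemma 2.** *Consider sending $k$ bits over $N$ independent uses of $V$. If the formula is true, some code has error probability at most $2^{k-NC_0}$. If it is false, every code has success probability at most $2^{-\kappa N}(1+2^{NC_0-k})$.*

### B. Channel with Different Demands

Let $\mathcal L\in\mathrm{NEXP}$, and let $\alpha$ be an instance. By the scaled-up PCP theorem [23], $\mathcal L$ has a nonadaptive polynomial-time verifier with completeness 1 and soundness $1/2$. It uses $r=|\alpha|^{O(1)}$ random bits and reads $d$ distinct proof bits at $r$-bit addresses, where $d$ is a constant power of two. For $\mathcal L\in\mathrm{NP}$, we can take $r=O(\log|\alpha|)$.

We use the following two-prover game. The first prover receives a uniform $\xi\in\{0,1\}^{Nr}$, which specifies $N$ runs of the verifier, and answers with the $Nd$ bits $a$ that they read. A uniform $\rho\in\{1,\dots,d\}^N$ selects one query in each run. The second prover receives the selected addresses $v(\xi,\rho)$. The provers win if all runs accept $a$ and the second prover returns the selected bits $a_\rho\in\{0,1\}^N$.

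The value is 1 if $\alpha\in\mathcal L$. Otherwise, a single run has value at most $1-1/(2d)$. The parallel repetition theorem [24] then bounds the value by $2^{-\theta N}$ for a constant $\theta\in(0,1]$.

Assume that the demand is not common. Choose a decoder $j_0$ and messages $s_1\notin\mathcal D_{j_0}$ and $s_2\in\mathcal D_{j_0}$. Let $K$ be a constant power of two. An encoder that knows $s_1$ supplies pairs $(\xi_t,a_t)$ for $t=1,\dots,K$. An encoder that knows $s_2$, possibly the same one, supplies $z\in\{0,1\}^N$.

If some $a_t$ is rejected, all outputs are a fixed symbol. Otherwise, the channel draws uniform $t$ and $\rho$, and outputs
$$y_{j_0}\equiv\big(v(\xi_t,\rho),\ z\oplus(a_t)_\rho\big),\qquad y_j\equiv(\xi_1,\dots,\xi_K,z)\quad\text{for }j\ne j_0.$$
After padding, $n=\Theta(Nr)$. Let $k_{s_1}\equiv KNr$ and $k_{s_2}\equiv N$, and let $k_s\equiv0$ for the other messages. The following lemma is proved in Appendix F.

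**Lemma 3.** *If $\alpha\in\mathcal L$, a $(k,0)$-code exists. For each $\sigma\in(0,1/2)$ there are constants $K,N_0$ such that, if $\alpha\notin\mathcal L$, $N\ge N_0$ and $\Delta\le\theta N/4$, every code with lengths $[k-\Delta]^+$ has success probability less than $2\sigma$.*

## IV. Application to Multiple Access Channel

In this section, we return to the asymptotic setting of [1].

**Corollary 6.** *Assume common demand and disjoint access, and consider a general channel whose $n$-th member is samplable with size $n^{O(1)}$. Assume that the constrained-random-number generator runs in randomized polynomial time for all sources given by circuits. Then, for every $R$ in the capacity region and every $\gamma$, the rates $[R-\gamma]^+$ are achieved with vanishing error by ordinary circuits of polynomial size.*

*Proof.* Given a formula $\varphi$, apply the generator to the source $(Z,\varphi(Z))$ with uniform $Z$, under the linear constraint that the last bit is 1. This finds a satisfying assignment. Hence $\mathrm{NP}\subset\mathrm{P/poly}$, and so $\mathrm{PH}\subset\mathrm{P/poly}$.

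Take codes that achieve $R$. By averaging, we can fix their randomness and pass to subcodes with $k_s=\lfloor n[R_s-\gamma/2]^+\rfloor$ without increasing the error. Apply Theorem 4 with $\gamma/2$ and a suitable $\varepsilon_n\to0$, and replace the oracle gates by circuits. ∎

The generator is therefore computationally sufficient for these channels at every fixed gap. By Theorem 3, no fixed depth of nesting suffices at gap $n^{\delta-1}$ unless PSPACE = PH.

## V. Application to Memoryless Channel

Let $C(V)$ be the Shannon capacity of the memoryless channel whose single use is sampled by a circuit $V$.

**Corollary 7.** *Given $V$ and a rational $R$, distinguishing $C(V)\ge R$ from $C(V)\le R-1$ is PSPACE-complete.*

*Proof.* By Lemma 2, the channel in Section III-A has capacity at least $C_0$ for a true formula, and at most $C_0-\kappa$ for a false one. Hardness follows by taking $N=\lceil2/\kappa\rceil$ parallel copies and $R=\lfloor NC_0\rfloor$.

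For membership, we may assume that $R$ lies between 1 and the output length. We reduce to $\mathrm{CAP}(\lceil\sqrt n\rceil)$ for $V^N$ with $k=\lfloor N(R-1/4)\rfloor$, where $N$ is a sufficiently large polynomial in $|V|$.

If $C(V)\ge R$, mix an optimal input with the uniform one, giving the latter weight $1/(8|V|)$. The information density then has mean at least $R-1/8$ and absolute value $O(|V|)$. Random coding and the Hoeffding inequality give a yes-instance.

If $C(V)\le R-1$, let $Q$ be the optimal output distribution mixed with weight $1/8$ of the uniform one. For every input $x$, the variable $\log(V(Y|x)/Q(Y))$ has mean at most $R-3/4$ and absolute value $O(|V|)$. Lemma 4 in Appendix B with $\eta=1/4$, together with the Hoeffding inequality, gives a no-instance. ∎

## VI. Application to Broadcast Channel

In this section, the channel is given by its transition matrix. Fawzi and Fermé [11] left open whether the optimal success probability for two private messages is NP-hard to approximate within every constant factor.

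**Corollary 8.** *Fix $\sigma\in(0,1/2)$. Given the matrix of a two-receiver broadcast channel and the sizes of two private messages, it is NP-hard to distinguish optimal success probability 1 from optimal success probability less than $2\sigma$.*

*Proof.* Apply Lemma 3 to an NP-complete language with $N=N_0$ and $\Delta=0$. Then $n=O(\log|\alpha|)$, and the matrix can be written down in polynomial time. Stochastic codes have no advantage in average success probability. ∎

## Appendix

### A. Results from Complexity Theory

**Counting and sampling** [25][26]. Let a level-$h$ circuit compute a nonnegative integer function $w$ in binary. Then $\sum_xw(x)$ can be approximated within a factor $1+1/t$ with a $\Sigma^p_{h+2}$ oracle, in deterministic time polynomial in $t$ and the circuit size.

If $w\not\equiv0$, sampling bit by bit from these estimates gives a level-$(h+2)$ circuit of polynomial size that maps a uniform seed to $x$ with probability at most $2w(x)/\sum_{x'}w(x')$. When $w$ is a weight multiplied by the indicator of a constraint, this circuit is our constrained-random-number generator.

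**Easy witnesses** [27][28]. We have $\mathrm{NEXP}\subset\mathrm{P/poly}$ if and only if NEXP = MA. In that case, for every NEXP verifier, each accepted input has a witness that is the truth table of a circuit of polynomial size.

### B. Basic Lemmas

*Proof of Lemma 1.* Choose the affine maps independently and uniformly. Let $m$ be sent, and let $m'$ differ from $m$ exactly on $\mathcal T$. Then $g(m)$ is distributed as $U$. By pairwise independence, $U'\equiv g(m')$ shares the seeds with $\mathcal B\subset\mathcal T^c$, and its other seeds are fresh. From (1),
$$\mathrm P\big((U',Y_j)\in\mathcal G_j\big)=E\sum_y\widetilde Q_{j,\mathcal T}(y|U')\,\chi\big((U',y)\in\mathcal G_j\big)\le\varepsilon2^{\Delta-k_{\mathcal T}}.$$
Such an $m'$ exists only if $k_s>\Delta$ for all $s\in\mathcal T$, and then there are at most $2^{k_{\mathcal T}-\Delta}$ of them. A union bound and averaging over $g$ complete the proof. ∎

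**Lemma 4.** *Assume common demand, and let $M,X,Y$ be the messages, inputs and outputs of a $(k,\varepsilon)$-code. Let $V_{\mathcal T}$ be random variables such that $M_{\mathcal T}$ is independent of $(V_{\mathcal T},M_{\mathcal T^c})$, and the random bits of the channel are independent of $(M,V_{\mathcal T})$. For any conditional distributions $Q_{j,\mathcal T}$ and any $\eta>0$,*
$$\mathrm P\big(W_j(Y_j|X)<\eta2^{k_{\mathcal T}}Q_{j,\mathcal T}(Y_j|V_{\mathcal T})\text{ for some }(j,\mathcal T)\big)\le\varepsilon+(b-1)\eta.$$

*Proof.* Fix $(j,\mathcal T)$ and condition on $(V_{\mathcal T},M_{\mathcal T^c})$. The probability that the inequality holds while decoder $j$ is correct is at most
$$\sum_{m_{\mathcal T}}2^{-k_{\mathcal T}}\sum_{y\text{ decoded as }m}\eta2^{k_{\mathcal T}}Q_{j,\mathcal T}(y|V_{\mathcal T})\le\eta.$$
Sum over $(j,\mathcal T)$ and add the error probability. ∎

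**Lemma 5.** *Let $P^*$ be a distribution on $\{0,1\}^\ell$, and let $\Lambda\ge4$. Let $P$ be proportional to a weight $w$ that is initially 1. An update takes a set $\mathcal A$ with $P^*(\mathcal A)\ge1/2$ and $P(\mathcal A)<2^{-\Lambda}$, and multiplies $w$ by $2^\Lambda$ on $\mathcal A$. Then at most $4\ell/\Lambda$ updates are possible.*

*Proof.* An update multiplies $\sum w$ by less than 2 and raises $E_{P^*}\log w$ by at least $\Lambda/2$. Hence the divergence $D(P^*\|P)$ falls by at least $\Lambda/2-1\ge\Lambda/4$. It starts at no more than $\ell$ and is nonnegative. ∎

### C. Proof of Theorem 4

We merge the messages of each encoder into one, possibly empty, message. This suffices because $[\sum_sk_s-\Delta]^+\ge\sum_s[k_s-\Delta]^+$, and surplus bits can be fixed without increasing the error. Thus we assume $\mathcal S=\mathcal I=\{1,\dots,I\}$.

Let $P_i^*$ be the distribution of the $i$-th codeword in the given code, and let $\Lambda\equiv\lfloor\gamma n/(2I)\rfloor$. We keep weights $w_i$ on $\{0,1\}^n$, initially 1, with normalizations $P_i$. The procedure runs in rounds.

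**Tests.** At the start of a round, let
$$Q_{j,\mathcal T}(y|x_{\mathcal T^c})\equiv\sum_{x_{\mathcal T}}W_j(y|x)\prod_{i\in\mathcal T}P_i(x_i).$$
By approximate counting, we obtain for each $j$ a test on $(x,y)$ with two properties. It accepts whenever $W_j\ge\varepsilon2^{k_{\mathcal T}}Q_{j,\mathcal T}$ for all $\mathcal T$. It accepts only if
$$W_j(y|x)\ge\tfrac12\varepsilon2^{k_{\mathcal T}}Q_{j,\mathcal T}(y|x_{\mathcal T^c})\quad\text{for all }\mathcal T.\tag{2}$$
A transmission *fails* if some test rejects it. Let $\varepsilon_i\equiv4^ib\varepsilon$. By Lemma 4, the failure probability under $\prod_iP_i^*$ is at most $\varepsilon_0$.

**Replacing the inputs.** We treat $i=1,\dots,I$ in turn. Suppose that the failure probability under $\widetilde P_1\cdots\widetilde P_{i-1}P_i^*\cdots P_I^*$ is at most $\varepsilon_{i-1}$. Let $e(x_i)$ be the failure probability when the $i$-th input is fixed to $x_i$.

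By the Hoeffding inequality and a union bound, there are $n/\varepsilon^2\le n^3$ samples of the other inputs and the random bits of the channel whose empirical failure rate $\hat e(x_i)$ is within $\varepsilon$ of $e(x_i)$ for all $x_i$. Fix these samples and define
$$\mathcal A_i\equiv\{x_i:\hat e(x_i)\le2\varepsilon_{i-1}+\varepsilon\}.$$
The Markov inequality gives $P_i^*(\mathcal A_i)\ge1/2$. On $\mathcal A_i$ we have $e\le2\varepsilon_{i-1}+2\varepsilon\le\varepsilon_i$. There are two cases.

- If $P_i(\mathcal A_i)<2^{-\Lambda}$, multiply $w_i$ by $2^\Lambda$ on $\mathcal A_i$ and start a new round.
- Otherwise, let $\phi_i$ be the constrained-random-number generator for $P_i(\cdot|\mathcal A_i)$ with seed $U_{\{i\}}$, and let $\widetilde P_i$ be its output distribution. Then $\widetilde P_i\le2^{\Lambda+1}P_i$. Since $\widetilde P_i$ is supported on $\mathcal A_i$, the new failure probability is at most $\varepsilon_i$.

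By Lemma 5, there are at most $4In/\Lambda=O(1/\gamma)$ updates in total. Hence some round replaces all $I$ inputs.

**The code.** Let $\mathcal G_j$ consist of the pairs $(u,y)$ for which the $j$-th test of that round accepts $(\phi(u),y)$. From (2), these pairs satisfy
$$\widetilde Q_{j,\mathcal T}\le2^{I(\Lambda+1)}Q_{j,\mathcal T}\le2^{I(\Lambda+1)+1}\varepsilon^{-1}2^{-k_{\mathcal T}}W_j.$$
For large $n$ we have $I(\Lambda+1)+1+2\log n\le\gamma n$, so (1) holds with $\Delta=\lceil\gamma n\rceil$. Lemma 1 gives error at most $(4^I+1)b\varepsilon$.

The given code enters our circuits only through polynomially many fixed samples. Each round adds $O(1)$ levels and increases the size polynomially, and the search in the decoder adds one more level. ∎

### D. Proof of Theorem 5

Let $\mathcal N$ be a finite set containing 0. An *array* $\omega$ has an entry $x_i(a)\in\{0,1\}^n$ for each $i\in\mathcal I$ and $a\in\mathcal N^{\mathcal S_i}$. The *zero set* of this entry is $\{s\in\mathcal S_i:a_s=0\}$.

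A distribution on arrays is *invariant* if it is unchanged when $\mathcal N$ is permuted separately for each $s\in\mathcal S$. We write $Z_{<\mathcal B}\equiv\{Z_{\mathcal B'}\}_{\mathcal B'\subsetneq\mathcal B}$.

**Lemma 6.** *There is a set $\mathcal N$ of size $(n/\varepsilon)^{O(1)}$ such that, for every invariant distribution $P$, we can choose sets of entries $Z_{\mathcal B}$ ($\mathcal B\subset\mathcal S$) with the following properties.*

1. *Every entry in $Z_{\mathcal B}$ has zero set $\mathcal B$, and $Z_{\mathcal S_i}$ contains $x_i(\mathbf 0)$.*
2. *$P_Z$ is within variational distance $\varepsilon$ of $\prod_{\mathcal B}P_{Z_{\mathcal B}|Z_{<\mathcal B}}$.*

*Proof.* Let $S\equiv|\mathcal S|$. For $\lambda=S,S-1,\dots,1$, define
$$\beta_\lambda\equiv|\mathcal I|\,n\Big(1+\sum_{\mu>\lambda}L_\mu\Big)^S,\qquad L_\lambda\equiv2^S\beta_\lambda/\varepsilon^2.$$
Let $\mathcal N$ consist of 0, which has *rank* 0, and the pairs $(\lambda,t)$ with $1\le t\le L_\lambda$, which have rank $\lambda$.

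Fix integers $\ell_\lambda\in[0,L_\lambda]$. We call $x_i(a)$ *visible* if, for each nonzero coordinate $(\lambda,t)$ of $a$, we have $t\le\ell_\lambda$ and at most $\lambda$ coordinates of $a$ have rank at most $\lambda$. Let $Z_{\mathcal B}$ consist of the visible entries with zero set $\mathcal B$. Property 1 is immediate.

Order the subsets of $\mathcal S$ by size, and let $Z_{\prec\mathcal B}$ collect the variables that precede $Z_{\mathcal B}$. The divergence between the two distributions in property 2 equals
$$\sum_{\mathcal B\ne\emptyset}\big[H(Z_{\mathcal B}|Z_{<\mathcal B})-H(Z_{\mathcal B}|Z_{\prec\mathcal B})\big].\tag{3}$$

Let $|\mathcal B|=\lambda$ and $\ell_\lambda<L_\lambda$. Every nonzero coordinate of an entry in $Z_{\mathcal B}$ has rank greater than $\lambda$. Hence $Z_{\mathcal B}$ does not depend on $\ell_\lambda$, and it has at most $\beta_\lambda$ bits. Let $Z^+$ denote the variables obtained by increasing $\ell_\lambda$ by one.

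Exchange the indices 0 and $(\lambda,\ell_\lambda+1)$ for every $s\notin\mathcal B$. This fixes each entry of $Z_{\mathcal B}$. We claim that it maps each entry of a preceding $Z_{\mathcal B'}$ into $Z^+_{<\mathcal B}$.

The new zero set is $\mathcal B'\cap\mathcal B$, which is a proper subset of $\mathcal B$. Ranks only increase, so visibility needs to be checked only at rank $\lambda$. If the old entry has a nonzero rank at most $\lambda$, let $\mu$ be the largest one. Then at most $\mu\le\lambda$ coordinates have rank at most $\lambda$. If it has no such rank, that number of coordinates is $|\mathcal B'|\le\lambda$. This proves the claim.

By invariance, $H(Z_{\mathcal B}|Z_{\prec\mathcal B})\ge H(Z_{\mathcal B}|Z^+_{<\mathcal B})$. Now choose each $\ell_\lambda$ independently and uniformly in $\{0,\dots,L_\lambda-1\}$. By telescoping over $\ell_\lambda$, the term for $\mathcal B$ in (3) has mean at most $\beta_\lambda/L_\lambda=2^{-S}\varepsilon^2$. Some choice therefore makes (3) at most $\varepsilon^2$, and the Pinsker inequality gives property 2. ∎

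We now prove the theorem, using the set $\mathcal N$ from this lemma.

**Reweighting arrays.** Draw independent uniform messages $M_s(t)$ for $s\in\mathcal S$ and $t\in\mathcal N$. Let $x_i(a)$ be the codeword that the given code assigns to $\{M_s(a_s)\}_{s\in\mathcal S_i}$. This defines an invariant distribution $P^*$.

A *cell* $a\in\mathcal N^{\mathcal S}$ determines the channel input $x(a)\equiv\{x_i(a_{\mathcal S_i})\}_i$. Let $\omega^{\mathcal T,a}$ consist of the entries $x_i(a')$ with $a'_s\ne a_s$ for all $s\in\mathcal T\cap\mathcal S_i$.

For an invariant $P$ with full support, let $Q_{j,\mathcal T,a}$ be the conditional distribution, under $P$, of the $j$-th output for the input $x(a)$ given $\omega^{\mathcal T,a}$. Let $e(\omega)$ be the probability, over a uniform cell and the channel, that
$$W_j(Y_j|x(a))<\varepsilon2^{k_{\mathcal T}}Q_{j,\mathcal T,a}(Y_j|\omega^{\mathcal T,a})\quad\text{for some }(j,\mathcal T).\tag{4}$$

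Lemma 4 with $V_{\mathcal T}=\omega^{\mathcal T,a}$ gives $E_{P^*}e\le b\varepsilon$. Hence the invariant set $\mathcal A\equiv\{\omega:e(\omega)\le2b\varepsilon\}$ satisfies $P^*(\mathcal A)\ge1/2$.

Start from the uniform $P$. While $P(\mathcal A)<1/16$, apply the update of Lemma 5 with $\Lambda=4$ and recompute $\mathcal A$. This stops after polynomially many updates. Then $P'\equiv P(\cdot|\mathcal A)$ is invariant and $P'\le16P$. By invariance, event (4) at the cell $\mathbf 0$ has probability at most $2b\varepsilon$ under $P'$.

**The code.** Apply Lemma 6 to $P'$. Generate $Z_{\mathcal B}$ from $Z_{<\mathcal B}$ and the seed $U_{\mathcal B}$ by inverting the distribution function of $P'_{Z_{\mathcal B}|Z_{<\mathcal B}}$, with a fixed output on conditions of probability zero. With seeds of polynomial length, the generated $Z$ is within distance $2\varepsilon$ of $P'_Z$. Let $\phi_i$ be the entry $x_i(\mathbf 0)$ of $Z_{\mathcal S_i}$. It depends only on the permitted seeds.

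The distribution $\widetilde Q_{j,\mathcal T}(\cdot|u)$ depends on $u$ only through $\{Z_{\mathcal B}\}_{\mathcal B\subset\mathcal T^c}$. We define it for all values of these variables by generating the remaining ones as above. By property 1, it is then a function of $\omega^{\mathcal T,\mathbf 0}$.

Under $P$, the ratio $\widetilde Q_{j,\mathcal T}(Y_j|\cdot)/Q_{j,\mathcal T,\mathbf 0}(Y_j|\cdot)$ therefore has mean at most 1. It exceeds $1/\varepsilon$ with probability at most $\varepsilon$ under $P$, and hence at most $16\varepsilon$ under $P'$.

Define $\mathcal G_j$ by the conditions $\widetilde Q_{j,\mathcal T}\le\varepsilon^{-2}2^{-k_{\mathcal T}}W_j$ for all $\mathcal T$. Then (1) holds because $2^\Delta\ge\varepsilon^{-3}$. These conditions depend only on $(Z,Y_j)$. One of them fails with probability at most $18b\varepsilon$ under $P'$, and at most $18b\varepsilon+2\varepsilon$ for the generated $Z$. Since $b\ge2$, Lemma 1 gives error at most $20b\varepsilon$.

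**Space.** The weight of an array after an update is determined by the previous weights through finitely many nested sums and comparisons. The sums have exponentially many terms, but all integers involved have polynomial length. The recursion has polynomial depth, so it runs in polynomial space. The same holds for $\phi_i$, $\mathcal G_j$ and the search in the decoder, once the numbers $\ell_\lambda$ and the maps $g_{\mathcal B}$ are fixed. Each output bit is thus one query to a PSPACE oracle. ∎

### E. Proof of Lemma 2

Distinct pairs $(\tau,e)$ give distinct outputs. Hence every $V(\cdot|x)$ is uniform on $q^2$ points of an alphabet $\mathcal Y$ of size $(L+1)q^{\nu+1}=q^22^{C_0}$.

Assume that the formula is true. Choose $l$ and $z$ uniformly, and let $p(\tau)\equiv f_l(z^\tau)$. Both claims are then always correct. The output $(l,z,f_l(z))$ arises from layer $l$, and each $(l,z,f_l(z)+e)$ with $e\ne0$ arises from layer $l+1$. All have probability $1/|\mathcal Y|$.

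A random input is therefore compatible with any fixed output with probability $2^{-C_0}$. Drawing $2^k$ independent codewords and decoding by compatibility gives error at most $2^{k-NC_0}$.

Next, assume that the formula is false, and define
$$\psi(l,z,a)\equiv q\,\chi(a=f_l(z))+\chi(l=L).$$
Its mean under the uniform distribution is $1+1/(L+1)$. For a fixed input, the mean of the first term equals
$$\mathrm P_\tau(a\text{ is correct})+\mathrm P_\tau(a'\text{ is incorrect}),\tag{5}$$
because exactly one nonzero $e$ repairs an incorrect $a'$.

Let $l\ne0$. If $p$ is the true restriction of $f_l$, then (5) equals 1. Otherwise, $p$ agrees with the restriction at no more than $D$ points, and (5) is at most $D/q+1$. The second term of $\psi$ has mean at most $1/q$.

For $l=0$, the claim $a$ is incorrect and $a'$ is correct. Then (5) is zero, and the second term has mean at most 1.

Thus every input satisfies
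$$E\psi\le1+\frac{D+1}q\le1+\frac1{2(L+1)}.$$
Let $\mathcal E\subset\mathcal Y^N$ be the set on which the average of $\psi$ is at most $1+3/(4(L+1))$. Since $0\le\psi\le q+1$, the Hoeffding inequality shows that $|\mathcal E|\le2^{-\kappa N}|\mathcal Y|^N$. It also shows that, for every input sequence, the output misses $\mathcal E$ with probability at most $2^{-\kappa N}$. Each output is decoded as one message, so the success probability is at most
$$2^{-\kappa N}+2^{-k}q^{-2N}|\mathcal E|\le2^{-\kappa N}\big(1+2^{NC_0-k}\big).\qquad∎$$

### F. Proof of Lemma 3

If $\alpha\in\mathcal L$, send the first message as $(\xi_1,\dots,\xi_K)$ with answers taken from a valid proof, and send the second as $z$. Decoder $j_0$ looks up the addressed proof bits and subtracts them. The other decoders see both messages directly.

Now let $\alpha\notin\mathcal L$, and suppose that a code with lengths $k_1=KNr-\Delta$ and $k_2=N-\Delta$ has success probability at least $2\sigma$. We allow all inputs to depend on both messages $(m_1,m_2)$. Take $N_0\ge2\log(1/\sigma)$, so that $2^{-k_1}\le\sigma$.

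Let $\mathcal E$ be the set of message pairs for which all answers are accepted and a fixed decoder that wants $s_1$ recovers $m_1$. Let $\mathcal F$ be the event that $a_t$ is accepted and decoder $j_0$ maps $(v(\xi_t,\rho),z\oplus(a_t)_\rho)$ to $m_2$. After a rejection, only one value of $m_1$ is decoded correctly. Hence $\mathrm P(\mathcal E\cap\mathcal F)\ge\sigma$.

Let $P$ be the distribution conditioned on $\mathcal E$. Then $P(\mathcal F)\ge\sigma$ and $P(m_2)\le2^{-k_2}/\sigma$. On $\mathcal E$, the tuple $(m_2,z,\xi_1,\dots,\xi_K)$ determines both messages. Therefore
$$H(\xi_1,\dots,\xi_K|m_2,z)\ge k_1-\log(1/\sigma)-N\ge KNr-3N.$$
By subadditivity, $H(\xi_t|m_2,z,t)\ge Nr-3N/K$.

Factor $P$ in the order $m_2,z,t,\xi_t,a_t,\rho$. Define $\widetilde P$ by replacing the factors for $m_2$ and $\xi_t$ with uniform distributions, and extend the other factors arbitrarily where they are undefined. We keep $t$ and $\rho$ uniform and independent of the preceding variables. Then
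$$\sigma\log\frac1{\widetilde P(\mathcal F)}-1\le D(P\|\widetilde P)\le\log\frac1\sigma+\frac{3N}K,$$
where the first inequality comes from data processing. Hence
$$\widetilde P(\mathcal F)\ge\pi\equiv2^{-[1+\log(1/\sigma)+3N/K]/\sigma}.$$

Let $\mathcal H(v,m_2)$ be the set of $y\in\{0,1\}^N$ such that decoder $j_0$ maps $(v,y)$ to $m_2$. Under $\widetilde P$, the message $m_2$ is uniform and independent of $v$, so $E|\mathcal H|=2^\Delta$. By the Markov inequality, with probability at least $\pi/2$ the event $\mathcal F$ occurs and $|\mathcal H|\le2^{\Delta+1}/\pi$.

This gives a strategy for the game. The provers share $(m_2,z,t)$ drawn from $\widetilde P$. The first prover treats its question as $\xi_t$ and samples $a_t$ from $\widetilde P$. The second picks a uniform $y\in\mathcal H(v,m_2)$, if there is one, and answers $y\oplus z$. They win with probability at least
$$\pi^22^{-\Delta-2}=2^{-\Delta-6N/(K\sigma)-c_\sigma},$$
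where $c_\sigma$ depends only on $\sigma$. For $K\ge12/(\theta\sigma)$ and $N>4c_\sigma/\theta$, this exceeds $2^{-\theta N}$. Since shared randomness does not increase the value of a game, we have a contradiction. ∎

### G. Proofs of Theorems 1–3

*Proof of Theorem 1.* The problem is in NEXP, because we can guess the tables of a code and compute its error exactly.

For common demand and large $n$, enumerate all oracle circuits of the size given by Theorem 5, and accept if they form a $([k-\Delta]^+,1/2)$-code. This takes polynomial space. For bounded $n$, enumerate all codes.

For PSPACE-hardness, let one encoder send one of its messages over $N$ copies of the channel in Section III-A, and give the output to every decoder. The other messages have length zero. This works for every message structure, and $n$ is $N$ times a polynomial in the size of the formula.

Let $k\equiv\lfloor NC_0-\log n\rfloor$. Since $\delta<1$, a polynomially large $N$ satisfies $\kappa N>\Delta+\log n+3$. By Lemma 2, a true formula gives a yes-instance. A false formula gives success probability at most $2^{-\kappa N}(1+2n2^\Delta)<1/2$ at length $k-\Delta$, and hence a no-instance.

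For NEXP-hardness, apply Lemma 3 with $\sigma=1/4$. Since $n=\Theta(Nr)$, a polynomially large $N$ satisfies $\lceil n^\delta\rceil\le\theta N/4$. ∎

*Proof of Theorem 2.* Assume P = NP in (a), or P = PSPACE in (b). The codes of Theorems 4 and 5, respectively, then have ordinary circuits of polynomial size. The error of any such code can be estimated within a factor $1.1$ in polynomial time. Finding circuits of this size whose estimated error is at most a suitable multiple of $\varepsilon$ is an NP search problem. Solving it gives an efficient construction.

Conversely, an efficient construction with any of the stated losses implies P = NP. Given a formula in $\nu$ variables, choose a sufficiently large $n=O(\nu)$ with $k\equiv\Delta(n)+1\le n-\nu$. Let the channel output the last $n-\nu$ input bits if the first $\nu$ satisfy the formula, and zeros otherwise. For a satisfiable formula, the construction with $\varepsilon=1/n$ returns a one-bit code with error less than $1/2$. Its two codewords give different outputs, so one of them contains a satisfying assignment. This completes (a).

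The construction also decides $\mathrm{CAP}(\Delta)$ in polynomial time for large $n$: run it with $\varepsilon=1/n$, and use P = NP to estimate the error of its output. Together with Theorem 1, this completes (b).

For (c), use the time hierarchy theorem to choose $\mathcal L\in\mathrm{DTIME}(2^{|\alpha|})\setminus\mathrm{DTIME}(2^{|\alpha|/2})$. Let its verifier have $r\le|\alpha|^{c_0}$. Put $\beta\equiv2c_0+1$ and $N\equiv2^{\lceil\sqrt{|\alpha|}\rceil}$. Then
$$\Delta\le\frac n{(\log n)^\beta}=O\big(N|\alpha|^{-1/2}\big),$$
so Lemma 3 applies with $\sigma=1/4$ for large $|\alpha|$. An efficient construction would decide $\mathcal L$ in time $2^{O(\sqrt{|\alpha|})}$, which is a contradiction. ∎

*Proof of Theorem 3.* Given small codes of level $h$, we can decide $\mathrm{CAP}(\lceil n^\delta\rceil)$ in $\Sigma^p_{h+3}$ by guessing the circuits and estimating their error. The problem is PSPACE-hard for every message structure, so PSPACE = PH.

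For $h=0$, the error can be estimated by simulation, which gives an MA protocol. When the demand is not common, it follows that NEXP = MA, and hence $\mathrm{NEXP}\subset\mathrm{P/poly}$.

Conversely, assume this inclusion. Apply the easy witness theorem to the verifier that checks the tables of a $(k,1/n)$-code. We obtain such a code with circuits of polynomial size. Fixing surplus message bits shortens it to the required lengths without increasing the error. ∎
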